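# Divide and Couple Without a Given Coupling: Posterior Approximation from Black-Box Likelihood Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

A nonnegative unbiased likelihood estimator defines a variational objective. Domke and Sheldon showed that if the estimator comes with a *coupling*, the gap in this objective bounds the divergence of an associated approximate posterior. They left open whether an arbitrary estimator has a tractable coupling. We answer this for estimators that access the target by evaluating it at $n$ adaptively chosen points, with cost measured in evaluations. Every such estimator has a coupling that returns one of the evaluated points. Under a mild density condition, an explicit random walk gives an exact coupling using fewer than $3^{n-1}/2$ further evaluations on average under the extended target, in any dimension. Exponential cost is unavoidable: for some estimators the gap is exponentially small, yet every approximate sampler needs $2^{\Omega(n)}$ evaluations. Without adaptivity, $O(n)$ evaluations per sample suffice.

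## 1 Introduction

Variational inference (VI) draws two conclusions from one optimization. For a model $p(z,x)$ and an approximation $q(z)$,

$$\log p(x)-\mathbb E_{q}\log\frac{p(z,x)}{q(z)}=\mathrm{KL}[q(z)\,\|\,p(z|x)],$$

so a tight likelihood bound certifies a good posterior approximation. Any $R\ge0$ with $\mathbb E R=p(x)$ also gives a bound $\mathbb E\log R\le\log p(x)$. Importance weighting [5] and sequential Monte Carlo [15, 18] are the familiar cases, and for these the bound again certifies an approximate posterior [6, 18].

Domke and Sheldon [7] identified the general mechanism. Suppose $R$ is accompanied by a rule, called a coupling, that turns a run of the estimator into a correctly weighted sample. Their main theorem says that the divergence from the law of this sample to the posterior is at most $\log p(x)-\mathbb E\log R$. The coupling is a hypothesis. They derive it for estimators built by replication and Rao-Blackwellization, and later frameworks cover richer compositions [16, 20, 23]. In each case the coupling comes from the way the estimator was assembled.

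This paper asks: *does unbiasedness alone produce a coupling, and at what cost?* We treat the estimator as an arbitrary randomized procedure that evaluates the target at $n$ points and is unbiased whatever target it receives. It needs to be accurate only on the target of interest. There are three main results.

1. **The coupling hypothesis can be removed.** A coupling supported on the evaluated points always exists (Theorem 2). The theorem of [7] is the case $n=1$.
2. **A coupling can be simulated.** One construction works for every estimator with a density, and its cost is bounded in terms of $n$ alone (Theorem 3). When the gap is bounded, it gives a sampler whose divergence is at most the gap plus $\varepsilon$, using $O(3^n/\varepsilon)$ evaluations (Corollary 4).
3. **The exponential is necessary.** There are estimators with gap at most $2^{-cn}$ for which no algorithm can sample to constant accuracy with $2^{cn}$ evaluations (Theorem 5).

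Thus turning a good estimator into a good sampler takes $2^{\Theta(n)}$ evaluations in the worst case. Adaptivity is responsible: without it the cost is linear (Proposition 6).

A separate line of work seeks the best way to select one of many independent proposals with known importance weights [3, 4, 14, 19]. Here there need be no proposal and no weights, only a procedure that returns a number.

## 2 Setup and Motivation

Fix the data $x$. Write $f(z)=p(z,x)$ and let $\pi$ be the posterior. For an unbiased estimator $R(\omega)$ with seed $\omega\sim Q$, define the gap and the extended target

$$\Delta=\log p(x)-\mathbb E_Q\log R,\qquad P^{\mathrm{MC}}(d\omega)=\frac{R(\omega)}{p(x)}\,Q(d\omega).$$

Following [7], $R$ and a Markov kernel $a(dz|\omega)$ form a *valid estimator-coupling pair* if

$$\mathbb E_Q\big[R(\omega)\,a(B|\omega)\big]=\int_B f(z)\,dz\quad\text{for all Borel }B.\tag{1}$$

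This is a form of proper weighting [17]. Extend both $Q$ and $P^{\mathrm{MC}}$ by drawing $z\sim a(\cdot|\omega)$. Then (1) says that $z\sim\pi$ under $P^{\mathrm{MC}}$. The divide-and-couple theorem [7] states that for a valid pair with $R>0$ almost surely,

$$\Delta=\mathrm{KL}[Q(z)\,\|\,\pi]+\mathrm{KL}[Q(\omega|z)\,\|\,P^{\mathrm{MC}}(\omega|z)].\tag{2}$$

The kernel $a=\pi$ is always valid, but it is of no help. Nor can anything be learned from the single identity $\mathbb ER=p(x)$, which the constant $R=p(x)$ satisfies. What distinguishes a Monte Carlo method is that it remains unbiased when the target changes.

**Definition.** A *black-box estimator with $n$ evaluations* receives a target $g\ge0$, draws $\omega\sim Q$, and evaluates $g$ at distinct points $\mathbf z^g=(z_1,\dots,z_n)$. Each point is a measurable function of $\omega$ and the earlier values. The output $R^g\ge0$ is a measurable function of $\omega$ and all the values. The estimator is *unbiased under restriction* at $f$ if

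$$\mathbb E_Q\,R^{f1_A}=\int_A f(z)\,dz\quad\text{for every Borel set }A.\tag{3}$$

An estimator that is unbiased for all integrable targets satisfies (3). No control of its variance on the restricted targets is assumed.

### 2.1 Example

Draw $z_1,z_2,z_3$ independently from a density $q>0$ and let $w_i=f(z_i)/q(z_i)$. Take a control variate $h$ with $|h|\le1$ and $\mathbb E_qh=0$. Fit a coefficient $b$ to the first two draws by any method, clip it so that $|b|\le(w_1+w_2)/3$, and return

$$R=\tfrac13(w_1+w_2+w_3)-b\,h(z_3).$$

This is nonnegative and unbiased for every target, but it is generally nonlinear in the weights. A coupling can still be found by hand, by spreading the correction over the first two points. For a more elaborate estimator, unbiasedness may come from cancellations between runs that visit different points, and no such bookkeeping is apparent. We want an argument that does not depend on why the estimator is unbiased.

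### 2.2 Notation and Conventions

The latent space $\mathcal Z$ is Polish, $dz$ is a $\sigma$-finite measure, and $0<p(x)<\infty$. We write $R=R^f$, $\mathbf z=\mathbf z^f$ and $[n]=\{1,\dots,n\}$. Requiring exactly $n$ distinct points is harmless, since values can be cached and short runs padded. If $\Delta<\infty$, then $R>0$ almost surely.

*Cost always means the number of evaluations of the target.* Algorithms know the estimator, and their other computations are not counted. Proofs are in the supplement.

## 3 Existence of Couplings

### 3.1 Restrict

A run that never leaves $A$ cannot tell $f$ from $f1_A$. Since all other runs contribute nonnegative amounts, such runs cannot carry more weight than $A$ has.

**Lemma 1.** *Under (3), $P^{\mathrm{MC}}(z_1,\dots,z_n\in A)\le\pi(A)$ for every Borel set $A$.*

### 3.2 Couple

Lemma 1 is Hall's marriage condition for assigning the weight of each run to the points it visits. The measure-theoretic marriage theorem [2, 21] therefore supplies the coupling.

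**Theorem 2.** *Let a black-box estimator be unbiased under restriction at $f$. There is a kernel $a(\cdot|\omega)$, supported on the evaluated points $z_1,\dots,z_n$, such that $R$ and $a$ are a valid estimator-coupling pair. If $\Delta<\infty$, then (2) holds, and in particular*

$$\mathrm{KL}[Q(z)\,\|\,\pi]\le\log p(x)-\mathbb E\log R .$$

*The same is true if the number of evaluations is random and finite.*

### 3.3 Example

Take any valid pair $(R,a)$ with $R>0$. Use $(\omega,z)\sim Q(d\omega)a(dz|\omega)$ as a seed, evaluate $g$ at $z$, and return $R(\omega)g(z)/f(z)$. For this one-evaluation estimator, (3) is exactly (1). Theorem 2 therefore contains the theorem of [7] as the case $n=1$. It also covers Section 2.1, for every fitting rule.

## 4 Deriving Couplings Automatically

The kernel in Theorem 2 may depend on all of $f$. We now construct a coupling that looks at $f$ only through evaluations.

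Say that the estimator *has a density* if there are a $\sigma$-finite measure $\kappa$ on $\mathcal Z^n$ and a measurable function $\rho\ge0$, neither depending on the target, such that

$$\mathbb E_Q\big[R^g\,1\{\mathbf z^g\in B\}\big]=\int_B\rho\big(\mathbf z;g(z_1),\dots,g(z_n)\big)\,\kappa(d\mathbf z)\tag{4}$$

for all targets $g$ and Borel sets $B$. This holds in the following cases.

- The space $\mathcal Z$ is countable. Take $\kappa$ to be counting measure.
- The estimator is *nonadaptive*, meaning that its points depend only on $\omega$. Take $\kappa$ to be their law.
- Each point is drawn from a proposal density determined by the history. Take $\kappa$ to be the product of the base measures, and integrate out any other random choices.

We may assume that $\kappa$ is finite and concentrated on tuples of distinct points.

### 4.1 A General Construction

A *state* is a triple $(\mathbf z,U,T)$ with $\mathbf z\in\mathcal Z^n$ and $U\subseteq T\subseteq[n]$. It is *even* or *odd* according to $|T\setminus U|$. Its *visible set* is $\tau=\{z_i:i\in T\}$, and its *weight* is

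$$\rho_U(\mathbf z)=\rho(\mathbf z;y),\qquad y_i=f(z_i)\,1\{i\in U\}.$$

A state describes an imagined run in which the target was zero at the points indexed outside $U$. Its weight can be computed from the values of $f$ on its visible set.

Let $\Lambda$ be the product of $\kappa$ with counting measure on the pairs $(U,T)$, restricted to odd states. Let $\Lambda(\cdot|\tau)$ be its conditional distribution given the visible set. This kernel does not depend on $f$.

> **Algorithm (Sample from $a(z|\omega)$).** Start at the even state $(\mathbf z^f(\omega),[n],[n])$. While $|T|\ge2$, take the following step.
>
> - Keeping the visible set $\tau$ fixed, draw a new odd state from the distribution proportional to $\rho_U(\mathbf z)\,\Lambda(d\mathbf z,U,T|\tau)$.
> - Let $i$ be the smallest index outside $U$. If $i\in T$, remove it from $T$. Otherwise add it to $T$ and evaluate $f(z_i)$.
>
> Return the single visible point.

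**Theorem 3.** *Let a black-box estimator have a density and be unbiased under restriction at $f$. The algorithm is well defined and stops almost surely under $P^{\mathrm{MC}}$. Its output kernel $a$ forms a valid pair with $R$, so (2) holds when $\Delta<\infty$. Each step uses at most one evaluation, and the number $N$ of steps satisfies*

$$\mathbb E_{P^{\mathrm{MC}}}N\le\frac{3^{n-1}-1}{2}.$$

The idea is that (3) forces even and odd states to cancel on every visible set with two or more points. On single points, what remains is $f$. The walk follows the cancellations until it reaches this remainder. This is a randomized, measure-theoretic use of the involution principle of Garsia and Milne [8]. Unlike in Theorem 2, the output need not be one of the original $n$ points.

In use, $\omega$ is drawn from $Q$ rather than $P^{\mathrm{MC}}$. Restarting long walks transfers the cost bound.

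**Corollary 4.** *In the setting of Theorem 3, suppose $\Delta\le G$ and $0<\varepsilon\le1$. Run the estimator and then the walk, and restart both whenever the walk would exceed $L=3^ne^{2G}/\varepsilon$ steps. This uses at most $2(n+L)$ evaluations on average, and the output law $Q'$ satisfies $\mathrm{KL}[Q'\|\pi]\le\Delta+\varepsilon$.*

### 4.2 Example

When $n=2$, the walk draws a state with $|U|=1$, removes the other point, and stops. It makes no new evaluations. For an independent or antithetic pair with $R=(w_1+w_2)/2$, it returns $z_i$ with probability proportional to $w_i$. These are the couplings derived in [7].

## 5 The Cost of Sampling

The factor $3^n$ cannot be replaced by anything subexponential, even by a sampler that has nothing to do with couplings.

**Theorem 5.** *There is a constant $c>0$ such that, for every sufficiently large $n$, there are a finite space $\mathcal Z$, a black-box estimator with $n$ evaluations, and a finite family $\mathcal F$ of targets with the following properties.*

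1. *The estimator is unbiased for every $g:\mathcal Z\to[0,\infty)$.*
2. *Its gap is at most $2^{-cn}$ for every $f\in\mathcal F$.*
3. *Any sampler that uses at most $2^{cn}$ evaluations on average for each $f\in\mathcal F$ has total variation error greater than $1/10$ for some $f\in\mathcal F$.*

In the construction, about a quarter of the posterior mass lies on the leaves of many hidden stars, while their centers have negligible total mass. A run that sees a leaf also sees its center. The estimator can verify that the two together account for one leaf's mass, but cannot tell which is the leaf. Theorem 2 chooses correctly between them. A sampler with few evaluations cannot.

This estimator is necessarily adaptive.

**Proposition 6.** *Let a nonadaptive estimator be unbiased under restriction at $f$, with $\Delta<\infty$, and let $r\ge1$ be an integer. A pilot run of $2nr$ evaluations produces a sampler that, with probability at least $1-2e^{-r/12}$ over the pilot, has divergence $\mathrm{KL}[\,\cdot\,\|\pi]\le\Delta$ and uses at most $4n$ evaluations per sample on average.*

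The sampler is rejection sampling with clipped weights, which is known [3, 19]. The new part is the comparison with the gap of an arbitrary, possibly nonlinear, estimator. It follows from Theorem 2.

## 6 Conclusions

For black-box estimators, the coupling assumed by the divide-and-couple theorem follows from nonnegativity and unbiasedness. A tight objective always means that an approximate posterior sample lies among the evaluated points. Producing such a sample takes $2^{\Theta(n)}$ evaluations in the worst case.

The closest work is that of Domke and Sheldon [7], whose "divide" step follows Le et al. [15]. Nested variational inference [23], inference combinators [20] and recursive auxiliary-variable inference [16] construct estimators and weighted samples together. Where they apply, they are much more practical than our walk. To our knowledge, no earlier result derives a coupling from unbiasedness alone. The classical reduction from sampling to counting [10] also restricts the target, but it needs accurate counts for the restricted problems. Here the restricted problems need only unbiasedness.

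The lower bound borrows several ideas from complexity theory. Sums of nonnegative local functions are the conical juntas of [9], and their link with nonnegative unbiased estimation appears in [12]. Locked values opened through permuted tables come from the zero-knowledge proofs of Kilian, Petrank and Tardos [13]. Storing a value at addresses that are hard to find resembles the cheat sheets of [1]. Our choice of those addresses is modeled on the search problem of Yamakawa and Zhandry [22] and on the low-degree polynomial weights of [11].

The results have limits. They count evaluations only, and the conditional draw in the walk may be computationally intractable. The hard targets are artificial. We have not determined the best base of the exponential, or whether the factor $e^{2G}$ in Corollary 4 is needed.

---

# Supplement

## 7 Proofs for Existence of Couplings (Section 3)

**Proof of Lemma 1.** Fix $\omega$ and suppose that the run on $f$ evaluates only points of $A$. By induction on the evaluations, the run on $f1_A$ visits the same points and sees the same values. Hence

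$$R^f\,1\{z_1,\dots,z_n\in A\}\le R^{f1_A}$$

for every $\omega$. Take expectations, apply (3), and divide by $p(x)$. ∎

We use Strassen's theorem [21, Theorem 11] in the following form. Let $\nu$ and $\pi$ be Borel probability measures on Polish spaces $X$ and $Y$, and let $C\subseteq X\times Y$ be nonempty and closed. There is a probability measure on $C$ with marginals $\nu$ and $\pi$ if and only if, for every open $B\subseteq Y$,

$$\pi(B)\le\nu\{u:(u,y)\in C\text{ for some }y\in B\}.$$

**Proof of Theorem 2.** Let $X=\mathcal Z^n$ and $Y=\mathcal Z$, and let $\nu$ be the law of $\mathbf z$ under $P^{\mathrm{MC}}$. The set $C=\{(\mathbf z,z):z=z_i\text{ for some }i\}$ is closed. By Lemma 1,

$$\nu(\text{some }z_i\in B)=1-\nu(\text{all }z_i\in B^c)\ge\pi(B).$$

So there is a law on $C$ with marginals $\nu$ and $\pi$. Disintegrate it as $\nu(d\mathbf z)\,\bar a(dz|\mathbf z)$. After a change on a $\nu$-null set, $\bar a(\cdot|\mathbf z)$ is always supported on the entries of $\mathbf z$. Put $a(\cdot|\omega)=\bar a(\cdot|\mathbf z(\omega))$. Then $z\sim\pi$ under $P^{\mathrm{MC}}$, which is (1), and (2) follows from [7].

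For a random number of evaluations, take $X$ to be the disjoint union of the spaces $\mathcal Z^n$. Nothing else changes. ∎

## 8 Proofs for Deriving Couplings (Section 4)

Finite subsets of $\mathcal Z$ form a standard Borel space, so the kernel $\Lambda(\cdot|\tau)$ exists. Define a measure on states by

$$W(d\mathbf z,U,T)=\rho_U(\mathbf z)\,\kappa(d\mathbf z).$$

Let $W^+$ and $W^-$ be its restrictions to even and odd states, and let $\tau_*W^\pm$ be the induced measures on visible sets.

**Lemma 7.**

- (a) *$W$ gives no mass to states with $U=\emptyset$.*
- (b) *$W^+$ has total mass $p(x)(3^{n-1}+1)/2$.*
- (c) *On sets of size at least two, $\tau_*W^+=\tau_*W^-$. On singletons, $\tau_*W^-=0$ and $\tau_*W^+=f(z)\,dz$.*

**Proof.** By (3) and (4), for every Borel set $A$,

$$\sum_U\int\rho_U(\mathbf z)\,1\big\{\{i:z_i\in A\}=U\big\}\,\kappa(d\mathbf z)=\int_Af.\tag{5}$$

Taking $A=\emptyset$ proves (a).

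We claim that for every simple function $\theta:\mathcal Z\to[0,1]$,

$$\sum_U\int\rho_U(\mathbf z)\prod_{i\in U}\theta(z_i)\prod_{i\notin U}(1-\theta(z_i))\,\kappa(d\mathbf z)=\int\theta f.\tag{6}$$

Choose a refining sequence of finite Borel partitions that separates points, with $\theta$ constant on each cell. For each partition, form a random set $A$ by including the cells independently, with probabilities given by $\theta$. Average (5) over $A$. The right side becomes $\int\theta f$. On the left, the indicator becomes a probability, which equals the product in (6) once $z_1,\dots,z_n$ lie in different cells.

For $\theta=1/2$, Fatou's lemma gives $\sum_U\int\rho_U\,d\kappa\le2^{n-1}p(x)$. Dominated convergence then gives (6) for every $\theta$.

Taking $\theta=1/3$ in (6) gives

$$\sum_U2^{n-|U|}\int\rho_U\,d\kappa=3^{n-1}p(x).$$

The left side is the total mass of $W$. Expanding the second product in (6) gives

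$$\int\prod_{z\in\tau}\theta(z)\,\sigma(d\tau)=\int\theta f,\qquad\sigma=\tau_*W^+-\tau_*W^-.\tag{7}$$

For $\theta=1$, this says that the masses of $W^+$ and $W^-$ differ by $p(x)$. This proves (b).

Take disjoint Borel sets $B_1,\dots,B_k$ and put $\theta=\sum_is_i1_{B_i}$ with $s_i\in[0,1]$. Both sides of (7) are polynomials in $s$. Comparing coefficients of $s_1\cdots s_k$,

$$\sigma\{\tau:|\tau|=k,\ \tau\text{ has one point in each }B_i\}=\begin{cases}\int_{B_1}f,&k=1,\\0,&k\ge2.\end{cases}$$

These values determine $\sigma$ on $k$-point sets. Indeed, ordering the points at random gives a finite signed measure on tuples of distinct points. Rectangles with disjoint sides form a $\pi$-system that generates the Borel sets of this space, and countably many of them cover it.

Finally, an odd state with $|T|=1$ has $U=\emptyset$, so $\tau_*W^-$ vanishes on singletons by (a). This proves (c). ∎

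**Proof of Theorem 3.** The normalizing constant of the draw in the algorithm is the density of $\tau_*W^-$ with respect to $\tau_*\Lambda$. It therefore lies in $(0,\infty)$ for $\tau_*W^-$-almost every $\tau$. Call an even state *exceptional* if $T=\emptyset$, or if $|T|\ge2$ and this constant is $0$ or $\infty$. By Lemma 7, the exceptional states are $W^+$-null.

Let $\Pi$ be the one-step kernel on even states, killed at exceptional states and at states with $|T|=1$. We compute $W^+\Pi$.

By Lemma 7(c), the visible sets of the surviving states have measure $\tau_*W^-$. The first half of a step draws from the conditional distribution of $W^-$ given $\tau$, so it produces the measure $W^-$. The second half is a bijection from odd states to even states with $U\ne[n]$. It changes neither $\mathbf z$ nor $U$, so it preserves $W$. Writing $W_0$ for the restriction of $W$ to $\{U=[n]\}$, we obtain

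$$W_0+W^+\Pi=W^+.$$

Iterating this identity gives

$$V:=\sum_{j\ge0}W_0\Pi^j\le W^+.$$

By (4), the starting state has law $W_0/p(x)$ under $P^{\mathrm{MC}}$. So $V/p(x)$ is the expected occupation measure of the walk. The walk therefore avoids exceptional states almost surely, and by Lemma 7(b),

$$\mathbb E_{P^{\mathrm{MC}}}(N+1)\le\frac{3^{n-1}+1}{2}.$$

In particular it stops almost surely, at a state with $|T|=1$. On the null event where it fails, assign any fixed output.

Since $V\le W^+$, Lemma 7(c) shows that the law of the output is at most $\pi$ on every set. Both are probability measures, so they are equal. This is (1). Each step adds at most one point to the visible set, so it needs at most one evaluation. ∎

**Proof of Corollary 4.** Let $\tilde Q$ and $\tilde P$ be the joint laws of the seed and the whole walk when the seed has law $Q$ and $P^{\mathrm{MC}}$, respectively. Then $d\tilde Q/d\tilde P=p(x)/R$, so $\mathrm{KL}[\tilde Q\|\tilde P]=\Delta$.

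Let $E=\{N\le L\}$, $\alpha=\tilde Q(E)$ and $\beta=\tilde P(E^c)$. If $\alpha=1$, the result follows from Theorem 3, so assume $\alpha<1$. Markov's inequality gives $\beta\le\varepsilon e^{-2G}/4$. By data processing,

$$G\ge(1-\alpha)\log(1/\beta)-\log2\ge(1-\alpha)(2G+\log4)-\log2 .$$

Hence $\alpha\ge1/2$, which proves the cost bound.

Put $\Delta_1=\mathrm{KL}[\tilde Q(\cdot|E)\|\tilde P]$ and $\Delta_2=\mathrm{KL}[\tilde Q(\cdot|E^c)\|\tilde P]\ge\log(1/\beta)$. Then

$$\Delta=\alpha(\Delta_1+\log\alpha)+(1-\alpha)\big(\Delta_2+\log(1-\alpha)\big).$$

Convexity of the exponential gives

$$e^{-\Delta}\le e^{-\Delta_1}+e^{-\Delta_2}\le e^{-\Delta_1}+\tfrac{\varepsilon}{4}e^{-\Delta}.$$

Thus $\Delta_1\le\Delta-\log(1-\varepsilon/4)\le\Delta+\varepsilon$. The output has law $Q'$ under $\tilde Q(\cdot|E)$ and law $\pi$ under $\tilde P$, so $\mathrm{KL}[Q'\|\pi]\le\Delta_1$. ∎

## 9 Proofs for the Cost of Sampling (Section 5)

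Sections 9.1–9.3 prove Theorem 5. Let $d$ be a large even integer, and set

$$k=12000\,d,\qquad D=2^d,\qquad\eta=2^{-d},\qquad m=\lfloor e^{d/1000}\rfloor,\qquad K=m^4 .$$

All asymptotics are as $d\to\infty$.

### 9.1 Addresses That Are Hard to Find

**Lemma 8.** *There are finite index sets $J_0\subseteq J$, sets $S_j\subseteq[D]$ with $|S_j|\le k$, functions $r_j\ge0$ on $\{\pm1\}^D$ depending only on the coordinates in $S_j$, and for each $u\in\{\pm1\}^D$ a set of "good" indices in $J_0$, such that:*

- (a) *$\sum_{j\in J}r_j(u)=1$ for every $u$.*
- (b) *$\sum_{j\text{ good for }u}r_j(u)\ge1-3\eta$ for every $u$.*
- (c) *For every $B\subseteq[D]$ with $|B|\le m$, fewer than $m$ indices $j\in J_0$ have $|S_j\cap B|\ge8d$.*
- (d) *Whether $j$ is good depends only on the coordinates in $S_j$. If at most $8d$ of them are fixed and the others are uniform, $j$ is good with probability at most $2e^{-d/375}$.*

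**Proof.** Let $M=D^{3d}$ and $J_0=[M]$. For each $j\in J_0$, independently choose a uniform $k$-subset $S_j$ and uniform signs $\sigma_{ji}$. Put $X_j(u)=\sum_{i\in S_j}\sigma_{ji}u_i$, and call $j$ good if $|X_j(u)|\ge16d$. Hoeffding's inequality gives (d), because $(8d)^2/(2k)=d/375$.

For a fixed set $B$ of size $m$,

$$\Pr(|S_j\cap B|\ge8d)\le(km/D)^{8d}\le D^{-4d}.$$

A union bound over $B$ and over sets of $m$ indices shows that (c) fails with probability at most $D^mM^mD^{-4dm}=o(1)$.

Let $\gamma$ be the $d$-th moment of a sum of $k$ independent uniform signs. Counting only the terms in which $d/2$ distinct signs each appear twice,

$$\gamma\ge(d-1)!!\,(k/2)^{d/2}\ge(d/2)!\,(k/2)^{d/2}\ge\Big(\frac{dk}{4e}\Big)^{d/2}\ge(32d)^d .$$

Put $\psi_j=X_j^d/\gamma$. For each fixed $u$, it has mean one over the random choices and lies in $[0,k^d]$. It is at most $\eta$ when $j$ is not good.

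The function $h=M^{-1}\sum_j\psi_j-1$ has a multilinear expansion $\sum_{|S|\le d}\hat h_S\prod_{i\in S}u_i$. For each $u$, we have $\mathbb E\,h(u)^2\le k^d/M$. By Cauchy–Schwarz and Parseval,

$$\mathbb E\Big(\sum_S|\hat h_S|\Big)^2\le\frac{(D+1)^dk^d}{M}\le D^{-d}=o(\eta^2).$$

We can therefore fix the choices so that (c) holds and $\sum_S|\hat h_S|\le\eta$.

For $j\in J_0$, let $r_j=\psi_j/(M(1+\eta))$. Then $1-\sum_{j\in J_0}r_j=(\eta-h)/(1+\eta)$, and

$$\eta-h=\Big(\eta-\sum_S|\hat h_S|\Big)+\sum_S\Big(|\hat h_S|-\hat h_S\prod_{i\in S}u_i\Big).$$

Each bracket is nonnegative and depends on at most $d$ coordinates. Take the brackets, divided by $1+\eta$, as the remaining functions $r_j$. This gives (a). The good indices have total weight at least $(1+h-\eta)/(1+\eta)\ge1-3\eta$, which is (b). ∎

### 9.2 The Estimator

The space $\mathcal Z$ is finite, with counting measure. It consists of a point $z_0$, a set $Y$ of $K^2$ *vertices*, and the *cells* described below. In this subsection the target $g:\mathcal Z\to[0,\infty)$ is arbitrary. A vertex $y$ is *active* if $g(y)\ge1/K$.

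Each cell has a finite alphabet and a fixed measurable map that decodes any value of $g$ there into a symbol. Each symbol has a fixed encoding, no larger than $1/m$ divided by the number of cells.

Call a function of $g$ *conical of degree $s$* if it is a finite sum of nonnegative functions, each depending on the values of $g$ at no more than $s$ points. Sums preserve this property, and degrees add under products. Such a function has a nonnegative unbiased estimator with $s$ evaluations: pick a summand uniformly, evaluate it, and multiply by the number of summands.

**Locks.** A *lock* $\ell$ with finite value set $V_\ell$ consists of $D$ bit cells, holding a string $u_\ell$, and a memory cell holding $v_\ell(j)\in V_\ell$ for each $j\in J$. Define

$$\mu_\ell(v)=\sum_jr_j(u_\ell)\,1\{v_\ell(j)=v\}.$$

By Lemma 8(a), $\mu_\ell$ is a probability distribution on $V_\ell$ for every target.

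To *open* $\ell$ with key $\tilde u\in\{\pm1\}^D$ and claimed value $v$, draw $j$ with probability $r_j(\tilde u)$. Then check that $u_\ell=\tilde u$ on $S_j$ and that $v_\ell(j)=v$. This takes at most $k+1$ evaluations and succeeds with probability

$$o_\ell(\tilde u,v)=\sum_jr_j(u_\ell)\,1\{v_\ell(j)=v\}\,1\{u_\ell=\tilde u\text{ on }S_j\}.$$

The functions $\mu_\ell(v)$, $o_\ell(\tilde u,v)$ and $\mu_\ell(v)-o_\ell(\tilde u,v)$ are all conical of degree $k+1$.

Let $E=\mathbb Z/K\mathbb Z$, and call its elements *edges*. The locks are as follows.

| Owner | Locks | Value set |
|---|---|---|
| vertex $y$ | $A_1(y),A_2(y)$ | $E$ |
| edge $e$ | $L_0(e)$ | ordered pairs of distinct vertices |
| edge $e$ | $L_1(e),L_2(e)$ | $E^2$ |
| edge $e$ | $B_1(e),B_2(e),B_3(e)$ | $[K]$ |

Given a value for each lock, denoted by the lock's name, define three indicators for each edge.

- For $t=1,2$, set $C_t(e)=1$ if both entries of $(y,y')=L_0(e)$ are active and $L_t(e)=(A_t(y),A_t(y'))$.
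- Set $C_3(e)=1$ if one of the two coordinates of $L_1(e)+L_2(e)$ equals $e$.

**Tickets and the test.** The remaining cells are *tickets*, indexed by $(t,i)\in[3]\times[K]$. A symbol of ticket $(t,i)$ names an edge $e$ and gives a key and a claimed value for each of the following locks.

- If $t=1,2$: the locks $B_t(e)$, $L_0(e)$, $L_t(e)$, $A_t(y)$ and $A_t(y')$, where $(y,y')$ is the claimed value of $L_0(e)$.
- If $t=3$: the locks $B_3(e)$, $L_1(e)$ and $L_2(e)$.

The alphabet contains only those symbols whose claimed values satisfy $B_t(e)=i$ and the equation in $C_t(e)$.

The *test* reads a uniformly random ticket and opens its locks independently. If $t\le2$, it also checks that $y$ and $y'$ are active. It accepts if everything succeeds. It uses at most $5k+8$ evaluations. Let $\alpha(g)$ be its acceptance probability.

**Lemma 9.** *The function $2+K^{-1}\#\{\text{active vertices}\}-3\alpha(g)$ is conical of degree $8k$.*

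**Proof.** Write $F\preceq F'$ if $F'-F$ is conical of degree $8k$. Let $\langle\cdot\rangle$ denote expectation when the lock values are drawn independently from the laws $\mu_\ell$.

Suppose $\phi\ge0$ is computed by a decision tree that inspects at most seven lock values and the activity of at most two vertices. Then $0\preceq\langle\phi\rangle$. Indeed, $\langle\phi\rangle$ is a nonnegative combination, over the leaves of the tree, of products of at most seven factors $\mu_\ell(v)$ and two indicators.

Fix a ticket $(t,i)$ and a symbol for it. Given that symbol, the acceptance probability is a product of at most five factors $o_\ell$ and two activity indicators. Replace the factors $o_\ell$ by $\mu_\ell$ one at a time. Each replacement adds a conical function of degree $5k+7$. The result is one term in the expansion, over lock values, of

$$F_{t,i}=\sum_e\mu_{B_t(e)}(i)\,\langle C_t(e)\rangle .$$

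All other terms of that expansion are also conical of degree $5k+7$.

Multiply by the indicator that the ticket holds the chosen symbol, and sum over symbols. This shows that the acceptance probability for ticket $(t,i)$ is $\preceq F_{t,i}$. Summing over tickets and using $\sum_i\mu_{B_t(e)}(i)=1$,

$$3K\alpha\preceq\sum_e\big\langle C_1(e)+C_2(e)+C_3(e)\big\rangle .\tag{8}$$

Let $H(y,e)$ indicate that $y$ is active, is an entry of $L_0(e)$, and satisfies $A_1(y)+A_2(y)=e$. If $C_1(e)=C_2(e)=C_3(e)=1$, then $H(y,e)=1$ for some $y$. Also, a vertex has $H(y,e)=1$ for at most one $e$. Hence

$$2+\sum_yH(y,e)-\sum_tC_t(e)\ge0,\qquad 1\{y\text{ active}\}-\sum_eH(y,e)\ge0 .$$

The first expression is computed from seven locks and two vertices, and the second from three locks and one vertex. So the expectations of both are $\succeq0$. Sum them over $e$ and $y$, respectively, and combine with (8). This gives $3K\alpha\preceq2K+\#\{\text{active vertices}\}$. ∎

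Let $\chi=1\{g(z_0)\ge3\}$ and $\Gamma(g)=\sum_zg(z)-\chi\,(1+3\alpha(g))$. Then

$$\begin{aligned}\Gamma(g)={}&\big(g(z_0)-3\chi\big)+\sum_{y\in Y}\Big(g(y)-\frac{\chi}{K}1\{y\text{ active}\}\Big)+\sum_{\text{cells }z}g(z)\\&+\chi\Big(2+\frac{\#\{\text{active vertices}\}}K-3\alpha(g)\Big).\end{aligned}$$

By Lemma 9, $\Gamma$ is conical of degree $8k+1$. Let $\hat\Gamma\ge0$ be its unbiased estimator, and define

$$R^g=\chi\,\big(1+3\cdot1\{\text{the test accepts}\}\big)+\hat\Gamma .$$

This estimator is nonnegative, has mean $\sum_zg(z)$ for every $g$, and uses at most $14k$ evaluations.

### 9.3 The Hard Targets

Fix a partition of $E$ into $K/m$ *stars* of $m$ edges each. Draw a target $f$ as follows, using independent random choices.

1. Assign a *leaf* to each edge and a *center* to each star, by a uniformly random injection into $Y$. Set $f=1/K$ on these vertices, $f=0$ on the other vertices, and $f(z_0)=3$.
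2. For the leaf $y$ of edge $e$, choose $A_1(y)$ uniformly and set $A_2(y)=e-A_1(y)$. For a center, choose both values independently and uniformly.
3. Let $L_0(e)=(y,y')$ be the leaf and center of $e$ in uniformly random order. Set $L_t(e)=(A_t(y),A_t(y'))$ for $t=1,2$.
4. Let each $B_t:E\to[K]$ be a uniformly random bijection.
5. Give every lock a uniform string $u_\ell$. Write its value in the memory cells whose indices are good for $u_\ell$, and a fixed default value in the others. Locks of inactive vertices take the default value.
6. In ticket $(t,B_t(e))$, write $e$ together with the true values and strings of the required locks.

Let $\mathcal F$ be the set of possible outcomes.

For each $f\in\mathcal F$, we have $4\le p(x)\le4+2/m$. Each opening succeeds with probability at least $1-3\eta$, by Lemma 8(b). Thus $R\ge1$ always, and $R\ge4$ with probability at least $1-15\eta$. It follows that

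$$\Delta\le\frac1{2m}+15\eta\log4\le\frac1m.\tag{9}$$

The leaves have total mass $1$ and the centers have total mass $1/m$, so

$$\pi(\text{leaves})-\pi(\text{centers})=\tfrac14-o(1).\tag{10}$$

**Lemma 10.** *For the random target above, uniformly over algorithms making at most $m$ evaluations,*

$$\Pr(\text{output is a leaf})\le\Pr(\text{output is a center})+o(1).$$

**Proof.** We may fix the algorithm's random choices. Call a lock *sealed* until a ticket containing its key has been read. Call a vertex *named* once it appears in a ticket that has been read.

Consider an ideal run, in which memory cells of sealed locks return the default value, unnamed vertices return zero, and all other answers are correct. Its transcript depends on the choices in steps 1–4 only through the tickets read. It depends on the string of a sealed lock only through the bits read. We bound three events in this run.

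*(i) A good memory cell of a sealed lock is read.* For $j\in J_0$, flag the pair $(\ell,j)$ at the first moment, while $\ell$ is sealed, when either $8d$ bits of $u_\ell$ in $S_j$ have been read or the cell $v_\ell(j)$ is read. At that moment the unread bits are conditionally uniform. By Lemma 8(d), $j$ is good with conditional probability at most $2e^{-d/375}$.

At most $m$ locks are touched, so Lemma 8(c) shows that at most $m+m^2$ pairs are flagged. Event (i) requires a flagged pair to be good. Its probability is at most $2(m+m^2)e^{-d/375}=o(1)$.

*(ii) An active unnamed vertex is evaluated or returned.* Given the transcript, the unnamed vertices are exchangeable. There are at least $K^2-2m$ of them, and at most $2K$ are active. The probability is at most $2K(m+1)/(K^2-2m)=o(1)$.

*(iii) Two different tickets that are read belong to the same star.* The edge on a new ticket is conditionally uniform among at least $K-m$ edges. At most $m^2$ edges lie in stars already seen. The probability is at most $m^3/(K-m)=o(1)$.

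Now condition on a complete ideal transcript for which (iii) does not occur. The only named vertices are the pairs $(y,y')$ on tickets of types 1 and 2. Such a ticket reveals $A_t(y)$ and $A_t(y')$ for just one value of $t$. These two values are independent and uniform, whichever vertex is the leaf. The vertex names also have the same law in either case, and all other tickets read concern other stars.

The probability of the transcript, given the orders chosen in step 3 for these edges, therefore does not depend on those orders. So each named vertex is conditionally a leaf or a center with equal probability.

Apart from events (ii) and (iii), the ideal run is thus equally likely to return a leaf or a center. The real and ideal runs coincide unless (i) or (ii) occurs. This proves the lemma. ∎

**Proof of Theorem 5.** Let $\nu_f$ be the output law of an algorithm making at most $m$ evaluations. For each $f\in\mathcal F$,

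$$2\,\mathrm{TV}(\nu_f,\pi)\ge\big[\pi(\text{leaves})-\nu_f(\text{leaves})\big]+\big[\nu_f(\text{centers})-\pi(\text{centers})\big].$$

Average over $f$, and apply (10) and Lemma 10. Some $f\in\mathcal F$ has $\mathrm{TV}(\nu_f,\pi)\ge1/8-o(1)\ge1/9$.

Now suppose a sampler uses at most $m/100$ evaluations on average for each $f\in\mathcal F$. Stopping it after $m$ evaluations changes its output law by at most $1/100$. Its error on some target is therefore at least $1/9-1/100>1/10$.

Given $n$, take the largest even $d$ with $14k\le n$, and pad the estimator to $n$ evaluations. For a small enough absolute constant $c>0$ and all large $n$, we have $m/100\ge2^{cn}$. Together with (9), this proves all three assertions. ∎

### 9.4 Nonadaptive Estimators

**Proof of Proposition 6.** Let $\lambda$ be the sum of the laws of $z_1,\dots,z_n$ under $Q$. It has mass $n$ and does not depend on $f$. Take the coupling from Theorem 2. Its output is one of the evaluated points, so $Q(z)\le\lambda$ as measures. Since $P^{\mathrm{MC}}\ll Q$, we also have $\pi\ll\lambda$.

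Let $w=p(x)\,d\pi/d\lambda$. This equals $f$ times the density of the $\lambda$-absolutely continuous part of $dz$, so it can be computed with one evaluation. For $t>0$, put

$$s(t)=\int\min(w/t,1)\,d\lambda .$$

Propose $z\sim\lambda/n$ and accept it with probability $\min(w(z)/t,1)$. This takes $n/s(t)$ evaluations on average. The output has $\lambda$-density $v=\min(w/t,1)/s(t)$.

We show that its divergence is at most $\Delta$ whenever $s(t)\le1$. Let $u=dQ(z)/d\lambda\le1$. Since $\mathrm{KL}[Q(z)\|\pi]\le\Delta<\infty$, the density $u$ vanishes almost everywhere on $\{w=0\}$. On $\{w>0\}$,

$$\log(v/w)=-\log(ts(t))-\phi,\qquad\phi=\max\{\log(w/t),0\}.$$

Wherever $\phi>0$, we have $v=1/s(t)\ge u$. Using $\int u\log(u/v)\,d\lambda\ge0$,

$$\int u\log\frac uw\,d\lambda\ge-\log(ts(t))-\int u\phi\,d\lambda\ge-\log(ts(t))-\int v\phi\,d\lambda=\int v\log\frac vw\,d\lambda .$$

Adding $\log p(x)$ gives $\mathrm{KL}[v\lambda\|\pi]\le\mathrm{KL}[Q(z)\|\pi]\le\Delta$.

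It remains to find a threshold. The function $s$ is continuous and nonincreasing, tends to zero at infinity, and satisfies $s(0+)=\lambda\{w>0\}\ge1$. Choose $t_1<t_2$ with $s(t_1)=3/4$ and $s(t_2)=1/4$.

In the pilot, generate $2nr$ independent copies of $w(z)/\xi$, where $z\sim\lambda/n$ and $\xi$ is uniform on $(0,1)$. Let $t$ be the $r$-th largest. The numbers of copies exceeding $t_1$ and $t_2$ are binomial with means $3r/2$ and $r/2$. By Chernoff's bounds, $t_1<t\le t_2$ except with probability $e^{-r/12}+e^{-r/6}$. In that case $1/4\le s(t)\le3/4$, which gives both the divergence bound and the cost bound. ∎
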